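\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{cite}
\usepackage[ruled, vlined]{algorithm2e}

\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\diag}{diag}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}

\title{\LARGE \bf A Short Proof of the Closed-Loop Guarantees\\
of Data-Driven Min-Max MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The data-driven min-max model predictive control (MPC) scheme of Xie, Berberich and Allg\"ower controls an unknown linear system by solving a semidefinite program (SDP) at every time step.
In this paper, we give a short, self-contained proof that initial feasibility implies recursive feasibility, constraint satisfaction and exponential stability.
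As in the original work, the offline data carry bounded noise and the online operation is noise-free.
The proof evaluates each matrix inequality at one explicit vector and rescales a feasible point.
Since the infimum of the SDP is not attained, we allow an explicit solver tolerance.
We use the state-constraint inequality in the direction that the same authors adopted in later work.
An example shows that this is necessary: with the direction originally printed, both constraint satisfaction and stability can fail.
\end{abstract}

\section{Introduction}\label{sec:1}
Model predictive control (MPC) computes each input from an optimization problem that depends on the current state.
Its analysis must show that this problem stays solvable, that the constraints are respected, and that the closed loop is stable \cite{rawlings}.
For uncertain linear systems, Kothare, Balakrishnan and Morari \cite{kothare} proposed to minimize a quadratic bound on the worst-case cost over state-feedback gains, subject to linear matrix inequalities (LMIs).

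When no model is available, the uncertainty set can be taken to consist of all systems that explain the measured data.
Such sets are described by quadratic matrix inequalities in \cite{waarde,bisoffi,berberich}.
An LMI-based predictive controller for noise-free data is given in \cite{nguyen}.
For noisy data, Xie, Berberich and Allg\"ower \cite{xie} derive a semidefinite program (SDP), and their main result \cite[Theorem~3]{xie} asserts recursive feasibility, constraint satisfaction and exponential stability.
Its proof rests on two earlier theorems and an invariance lemma, which together use seven Schur complements and two S-procedure steps.

Later work treats more general settings with similar tools.
The scheme for online noise in \cite{xierobust} is analyzed by Schur complements and the Woodbury identity, and its Lyapunov function is bounded through an extra parameter in the SDP.
The nonlinear extension \cite{wei} again uses Schur complements and the S-procedure.
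In \cite{xieiqc}, the Lyapunov decrease is read off a nonconvex matrix inequality, which is then transformed by the dualization lemma and Schur complements.
Both \cite{wei} and \cite{xieiqc} refer to \cite{xie} for parts of the closed-loop analysis.

In this paper, we derive the main result of \cite{xie} from two scalar estimates.
The first comes from inserting one explicit vector into each LMI.
The second compares the optimal value with a quadratic function, and it gives recursive feasibility, the Lyapunov decrease and the Lyapunov upper bound at once.
The only tools are the Cauchy--Schwarz inequality and one Schur complement.
No matrix inequality has to be dualized, and no infinite-horizon prediction enters the argument.
The origins of the ingredients are credited in Remark~\ref{rem:credit}.

The statement in \cite{xie} needs two repairs, whatever proof is used.
First, its state-constraint LMI is reversed, which makes the theorem false as printed.
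We use the direction found in \cite{xierobust}.
Second, the SDP contains a strict inequality and has no minimizer.
We therefore admit solutions within a tolerance, and we also cover exact minimizers of the non-strict SDP whenever they exist.
No assumption on the system or the data is added.

Section~\ref{sec:2} fixes the setting.
Section~\ref{sec:3} states the scheme and contains the whole proof.
Section~\ref{sec:4} gives the counterexample for the reversed LMI, and Section~\ref{sec:5} concludes.

\section{Preliminaries}\label{sec:2}
The symbols $\succ$ and $\succeq$ denote the definite and semidefinite orderings of symmetric matrices, and $\mathbb{N}=\{0,1,\ldots\}$.
We write $\|x\|$ for the Euclidean norm and $\|x\|_P^2=x^\top Px$ for $P\succeq0$.
A tuple of vectors stands for the stacked column vector.
To \emph{evaluate} a matrix inequality at $\xi$ means to multiply it by $\xi^\top$ from the left and by $\xi$ from the right.

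\subsection{System representation}
The matrices $A_s\in\mathbb{R}^{n\times n}$ and $B_s\in\mathbb{R}^{n\times m}$ are unknown.
An offline experiment provides states $x_i^d$ and inputs $u_i^d$ with
\[
x_{i+1}^d=A_sx_i^d+B_su_i^d+\omega_i,\qquad i=0,\ldots,T-1.
\]
\begin{assum}\label{ass}
A number $\epsilon\geq0$ is known such that the unmeasured noise obeys $\|\omega_i\|^2\leq\epsilon$ for all $i$.
\end{assum}

Let $\mathcal{C}$ be the set of pairs $(A,B)$ whose residuals
\[
r_i=x_{i+1}^d-Ax_i^d-Bu_i^d
\]
satisfy $\|r_i\|^2\leq\epsilon$ for all $i$.
Then $(A_s,B_s)\in\mathcal{C}$.
With $d_i=(x_{i+1}^d,-x_i^d,-u_i^d)$, the data matrix of \cite{xie} reads
\[
\Pi(\tau)=\sum_{i=0}^{T-1}\tau_i\left(
\begin{bmatrix}\epsilon I_n&0\\0&0\end{bmatrix}-d_id_i^\top\right).
\]

\subsection{Problem setup}
As in \cite{xie}, the plant evolves online without noise,
\begin{equation}\label{plant}
x_{t+1}=A_sx_t+B_su_t.
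\end{equation}
The task is to stabilize the origin subject to
\begin{equation}\label{constraints}
\|u_t\|_{S_u}\leq1,\qquad\|x_t\|_{S_x}\leq1,
\end{equation}
where $S_u\succ0$ and $S_x\succeq0$.
The stage cost is $l(u,x)=\|u\|_R^2+\|x\|_Q^2$ with $R,Q\succ0$.
We fix square factors such that $M_R^\top M_R=R$, $M_Q^\top M_Q=Q$ and $M_x^\top M_x=S_x$.

\section{Data-Driven Min-Max MPC}\label{sec:3}
We recall the SDP in Section~\ref{sec:3.1} and prove the two estimates in Section~\ref{sec:3.2}.
The controller is specified in Section~\ref{sec:3.3}, and its guarantees follow in Section~\ref{sec:3.4}.

\subsection{The SDP}\label{sec:3.1}
The variables are $\gamma>0$, $H\succ0$, $L\in\mathbb{R}^{m\times n}$ and $\tau\in[0,\infty)^T$.
With $\Phi=\begin{bmatrix}M_RL\\M_QH\end{bmatrix}$, the problem at a state $x$ is
\begin{subequations}\label{sdp}
\begin{align}
&\minimize_{\gamma,H,L,\tau}\ \gamma\quad\text{subject to}\nonumber\\
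&\begin{bmatrix}1&x^\top\\x&H\end{bmatrix}\succeq0,\label{sdp:a}\\
&\begin{bmatrix}
\begin{bmatrix}-H&0\\0&0\end{bmatrix}+\Pi(\tau)&
\begin{bmatrix}0\\H\\L\end{bmatrix}&0\\
\begin{bmatrix}0&H&L^\top\end{bmatrix}&-H&\Phi^\top\\
0&\Phi&-\gamma I
\end{bmatrix}\prec0,\label{sdp:b}\\
&\begin{bmatrix}H&L^\top\\L&S_u^{-1}\end{bmatrix}\succeq0,\label{sdp:c}\\
&\begin{bmatrix}H&HM_x^\top\\M_xH&I\end{bmatrix}\succeq0.\label{sdp:d}
\end{align}
\end{subequations}
Let $V(x)$ be its infimum, with $V(x)=\infty$ if it is infeasible.

We call $(\gamma,H,L,\tau)$ a \emph{certificate} if it satisfies the conditions \eqref{sdp:b}--\eqref{sdp:d}, which do not involve $x$.
To each certificate we attach
\[
F=LH^{-1},\qquad P=\gamma H^{-1}.
\]
By the Schur complement of $H$ in \eqref{sdp:a}, a certificate is feasible at $x$ if and only if
\begin{equation}\label{feas}
\|x\|_P^2\leq\gamma.
\end{equation}

\begin{remark}\label{rem:sign}
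Conditions \eqref{sdp:a}--\eqref{sdp:c} are those of \cite{xie}.
In place of \eqref{sdp:d}, \cite[(15b)]{xie} has
\begin{equation}\label{printed}
\begin{bmatrix}S_x&I\\I&H\end{bmatrix}\succeq0,
\end{equation}
that is, $S_x\succeq H^{-1}$.
The stated purpose of that condition is to place the ellipsoid \eqref{feas} inside the state constraint set.
This inclusion is equivalent to $S_x\preceq H^{-1}$, which is \eqref{sdp:d}.
For $S_x\succ0$, \eqref{sdp:d} is equivalent to \cite[(7f)]{xierobust}.
\end{remark}

\subsection{Two estimates}\label{sec:3.2}
The first lemma describes one step under the gain of a certificate.

\begin{mylem}\label{lem:step}
Take a certificate, $(A,B)\in\mathcal{C}$ and $x\in\mathbb{R}^n$.
Then $u=Fx$ and $x^+=Ax+Bu$ satisfy
\begin{align}
\|x^+\|_P^2+l(u,x)&\leq\|x\|_P^2,\label{step}\\
\max\{\|u\|_{S_u}^2,\|x\|_{S_x}^2\}&\leq\gamma^{-1}\|x\|_P^2.\label{size}
\end{align}
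Among the LMIs, \eqref{step} requires only \eqref{sdp:b}.
\end{mylem}
\begin{proof}
Put
\begin{align*}
z&=H^{-1}x,& w&=\gamma^{-1}\Phi z,\\
y&=H^{-1}x^+,& v&=(y,A^\top y,B^\top y).
\end{align*}
Since $d_i^\top v=r_i^\top y$, the Cauchy--Schwarz inequality gives
\[
v^\top\Pi(\tau)v=\sum_i\tau_i\big(\epsilon\|y\|^2-(r_i^\top y)^2\big)\geq0.
\]
Evaluate \eqref{sdp:b} at $(v,z,w)$ and drop this nonnegative term.
As $Hz=x$, $Lz=u$ and $\|\Phi z\|^2=l(u,x)$, we get
\begin{align*}
0&\geq-y^\top Hy+2y^\top(Ax+Bu)-z^\top Hz\\
&\qquad+2w^\top\Phi z-\gamma\|w\|^2\\
&=\gamma^{-1}\big(\|x^+\|_P^2-\|x\|_P^2+l(u,x)\big).
\end{align*}
Evaluating \eqref{sdp:c} at $(z,-S_uu)$ gives $z^\top Hz\geq\|u\|_{S_u}^2$, and evaluating \eqref{sdp:d} at $(z,-M_xx)$ gives $z^\top Hz\geq\|x\|_{S_x}^2$.
Since $z^\top Hz=\gamma^{-1}\|x\|_P^2$, this proves \eqref{size}.
\end{proof}

The second lemma compares $V$ with the quadratic function of an arbitrary certificate.

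\begin{mylem}\label{lem:compare}
Take a certificate and $x\in\mathbb{R}^n$.
If $\|x\|_P^2\leq\gamma$ or $V(x)\leq\gamma$, then $V(x)\leq\|x\|_P^2$.
\end{mylem}
\begin{proof}
If $\|x\|_P^2>\gamma$, the hypothesis gives $V(x)\leq\gamma<\|x\|_P^2$.
Otherwise, take any $s\in(0,1]$ with $s\gamma\geq\|x\|_P^2$.
Then $(s\gamma,sH,sL,s\tau)$ is a certificate, because the matrix in \eqref{sdp:b} is linear in the variables, while \eqref{sdp:c} and \eqref{sdp:d} are convex conditions that also hold at $(H,L)=(0,0)$.
This certificate has the same $P$, so it is feasible at $x$ by \eqref{feas}.
Hence $V(x)\leq s\gamma$, and the infimum over $s$ gives the claim.
\end{proof}

\subsection{Receding-horizon algorithm}\label{sec:3.3}
The only LMI containing $\gamma$ is strict, so any feasible $\gamma$ can be lowered and \eqref{sdp} has no minimizer.
We therefore fix a tolerance $\theta\in(0,1)$.
At time $t$, we accept any feasible point $(\gamma_t,H_t,L_t,\tau^t)$ whose matrix $P_t=\gamma_tH_t^{-1}$ satisfies
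\begin{equation}\label{tol}
\|x_t\|_{P_t}^2\leq V(x_t)+\theta\|x_t\|_Q^2.
\end{equation}
Such a point exists whenever \eqref{sdp} is feasible at $x_t$.
For $x_t\neq0$, it suffices by \eqref{feas} that $\gamma_t$ be within $\theta\|x_t\|_Q^2$ of the infimum.
For $x_t=0$, every feasible point qualifies.

\begin{algorithm}[!ht]
\nl Start with $t=0$\;
\nl Measure $x_t$ and find a feasible point of \eqref{sdp} at $x_t$ that satisfies \eqref{tol}\;
\nl Apply $u_t=L_tH_t^{-1}x_t$\;
\nl Increase $t$ by one and return to line 2\;
\caption{The scheme of \cite{xie} with tolerance $\theta$.}\label{alg}
\end{algorithm}

\subsection{Closed-loop guarantees}\label{sec:3.4}
We can now prove \cite[Theorem~3]{xie}, with the two repairs above and with an explicit rate.

\begin{mythm}\label{thm}
Let Assumption~\ref{ass} hold, let $\theta\in(0,1)$, and suppose that \eqref{sdp} is feasible at $x_0$.
Then every run of Algorithm~\ref{alg} on the plant \eqref{plant} has the following properties.
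\begin{enumerate}[(i)]
\item Problem \eqref{sdp} is feasible at $x_t$ for all $t\in\mathbb{N}$.
\item The constraints \eqref{constraints} hold for all $t\in\mathbb{N}$.
\item For any certificate with $\|x_0\|_P^2\leq\gamma$ and any $c$ with $P\preceq cQ$, we have $\rho:=1-(1-\theta)/c\in[0,1)$ and
\begin{equation}\label{rate}
\|x_t\|_Q^2\leq c\rho^t\|x_0\|_Q^2\qquad\text{for all }t\in\mathbb{N}.
\end{equation}
The same constants serve all initial states in the neighborhood $\{x:\|x\|_P^2\leq\gamma\}$ of the origin, so the origin is exponentially stable.
\end{enumerate}
All of this remains true with $\preceq$ in \eqref{sdp:b}.
In that case exact minimization, with $\theta=0$, is also allowed, provided that minimizers exist at the nonzero states visited.
\end{mythm}
\begin{proof}
We treat the three claims in turn.

\textbf{Part I:}
Suppose that \eqref{sdp} is feasible at $x_t$.
By \eqref{step} with $(A,B)=(A_s,B_s)$ and by \eqref{feas},
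\[
\|x_{t+1}\|_{P_t}^2\leq\|x_t\|_{P_t}^2-\|x_t\|_Q^2\leq\gamma_t.
\]
Lemma~\ref{lem:compare} and \eqref{tol} now give
\begin{equation}\label{decrease}
V(x_{t+1})\leq\|x_{t+1}\|_{P_t}^2\leq V(x_t)-(1-\theta)\|x_t\|_Q^2.
\end{equation}
In particular $V(x_{t+1})<\infty$, and (i) follows by induction.

\textbf{Part II:}
Since $\|x_t\|_{P_t}^2\leq\gamma_t$, (ii) follows from \eqref{size}.

\textbf{Part III:}
By \eqref{step}, every certificate has $Q\preceq P$.
Thus $c\geq1$, and $\|x\|_Q^2\leq V(x)$ for all $x$ by \eqref{feas}.
For the certificate in (iii), \eqref{decrease} gives $V(x_t)\leq V(x_0)\leq\gamma$.
Lemma~\ref{lem:compare} therefore applies at every $x_t$, and
\begin{equation}\label{sandwich}
\|x_t\|_Q^2\leq V(x_t)\leq\|x_t\|_P^2\leq c\|x_t\|_Q^2.
\end{equation}
Inserting this into \eqref{decrease} yields $V(x_{t+1})\leq\rho V(x_t)$.
Hence $\|x_t\|_Q^2\leq\rho^tV(x_0)\leq c\rho^t\|x_0\|_Q^2$.

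Neither the lemmas nor this proof use the strictness of \eqref{sdp:b}, and $\theta>0$ serves only to make \eqref{tol} achievable.
This proves the last assertion.
\end{proof}

\begin{remark}
The intermediate results of \cite{xie} were not needed, but they follow from Lemma~\ref{lem:step}.
Suppose that \eqref{sdp:a} and \eqref{sdp:b} hold at $x$.
For $(A,B)\in\mathcal{C}$, let $\bar x_k=(A+BF)^kx$.
Summing \eqref{step} gives, for every $N\in\mathbb{N}$,
\[
\|\bar x_N\|_P^2+\sum_{k=0}^{N-1}l(F\bar x_k,\bar x_k)\leq\|x\|_P^2\leq\gamma.
\]
So the worst-case infinite-horizon cost of the feedback $F$ is at most $\gamma$, and the ellipsoid \eqref{feas} is robustly invariant.
These are \cite[Theorem~1 and Lemma~1]{xie}.
If \eqref{sdp:c} and \eqref{sdp:d} hold as well, then by \eqref{size} all predictions satisfy the constraints.
This is \cite[Theorem~2]{xie} with the corrected LMI.
\end{remark}

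\begin{remark}
The stability argument in \cite{xie} uses the inequalities $\|x_{t+1}\|_{P_{t+1}}\leq\|x_{t+1}\|_{P_t}$ and $\|x_t\|_{P_t}\leq\|x_t\|_{P_0}$.
Feasibility of the unscaled previous solution gives only $\gamma_{t+1}\leq\gamma_t$.
Moreover, the second inequality does not follow by chaining the first, since each link is evaluated at a different state.
Lemma~\ref{lem:compare} supplies both steps, in the forms \eqref{decrease} and \eqref{sandwich}.
It does not require the trajectory to remain in the initial ellipsoid.
\end{remark}

\begin{remark}\label{rem:credit}
The variables $(\gamma,H,L)$ and the reuse of the previous solution go back to \cite{kothare}.
The block $v$ in Lemma~\ref{lem:step} is the familiar multiplication by $\begin{bmatrix}I&A&B\end{bmatrix}$ from \cite{waarde,bisoffi,xierobust}.
Evaluating a matrix inequality along a trajectory is standard, and it is done in \cite{xieiqc} for a condition in the variables $(P,F)$.
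Rescaling a feasible point is an idea from the off-line scheme of Wan and Kothare \cite{wan}, where it produces nested ellipsoids.
Extending a local bound on the value function to a sublevel set, and the final Lyapunov step, are common in MPC \cite{rawlings}.
Our simplification lies in the vector $(v,z,w)$, which acts directly on the LMI that is solved, and in the use of Lemma~\ref{lem:compare} for all three of its purposes.
\end{remark}

\section{Counterexample}\label{sec:4}
In this section, \eqref{sdp:d} is replaced by the printed condition \eqref{printed}.
We show that constraint satisfaction and stability can then fail.
Let $n=m=3$, $A_s=0$, $B_s=I$, $\epsilon=0$ and
\[
Q=\diag(10,1,1),\qquad R=S_x=I,\qquad S_u=\tfrac14I.
\]
Then \eqref{printed} says that $H\succeq I$.
The data start at $x_0^d=0$ and use the inputs $e_1,0,e_2,0,e_3,0$, where $e_j$ are the unit vectors.

Set all $\tau_i=\sigma>0$.
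The quadratic form of the matrix in \eqref{sdp:b} at a general vector $(y,a,y+b,z,w)$ is
\begin{align*}
&-\|y\|_H^2-\sigma\|a\|^2-\sigma\|b\|^2-\|z\|_H^2-\gamma\|w\|^2\\
&\qquad+2a^\top Hz+2(y+b)^\top Lz+2w^\top\Phi z.
\end{align*}
Maximizing over $y,a,b,w$ shows that \eqref{sdp:b} holds for all large $\sigma$ whenever
\begin{equation}\label{reduced}
L^\top H^{-1}L+\gamma^{-1}(L^\top L+HQH)\prec H.
\end{equation}

First take $L=0$, $H=hI$ with $h=\max\{1,\|x\|^2\}$, and $\gamma>10h$.
This shows that the SDP is feasible at every state $x$, including those that violate \eqref{constraints}.
Hence claim (ii) can fail at $t=0$, regardless of how the SDP is solved.

Failure is also possible from admissible states near the origin.
Take $H=\diag(1,1,8)$ and $L=2e_3e_2^\top$, so that $F=2e_3e_2^\top$.
Then \eqref{sdp:c} and \eqref{printed} hold, and \eqref{sdp:a} holds for all $\|x\|\leq1$.
Condition \eqref{reduced} becomes
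\[
\diag\Big(\frac{10}{\gamma},\ \frac12+\frac5\gamma,\ \frac{64}{\gamma}\Big)\prec\diag(1,1,8),
\]
which is true for every $\gamma>10$.
Conversely, \eqref{step} and $H\succeq I$ give $Q\preceq P\preceq\gamma I$ at every feasible point, so $\gamma\geq10$.
Thus the infimum equals $10$ on the unit ball, and the gain $2e_3e_2^\top$ is optimal there to any prescribed accuracy.
By symmetry, so is the gain $2e_2e_3^\top$.

A solver may alternate between these two gains.
From $x_0=2^{-k}e_2$, this gives $\|x_t\|=2^{t-k}$ for $0\leq t\leq k+1$, and so $\|x_{k+1}\|_{S_x}=2$.
Since $k\in\mathbb{N}$ is arbitrary, the scheme admits runs that start arbitrarily close to the origin and leave the constraint set, however small the positive tolerance is.

\section{Conclusion}\label{sec:5}
We gave a short proof of recursive feasibility, constraint satisfaction and exponential stability for the scheme of \cite{xie}, with the corrected state-constraint LMI and a feasible initial state.
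One substitution per LMI replaces the chain of matrix transformations, and one comparison lemma carries the closed-loop analysis.
The argument also yields an explicit decay rate and allows inexact solutions of the SDP.
Like the original result, it does not cover noise during online operation.

\end{document}
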